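# Learning unions of polytopes under uniform distribution

Claude

*Autonomous unpublished manuscript*

**Abstract**

We prove that a union of $s$ polytopes in $\mathbb R^d$, each with at most $m$ facets, can be learned with error $\varepsilon$ in time $\exp((s+\log(dm/\varepsilon))^{O(1)})$, if the positive examples are uniform on the target. The negative examples may follow any distribution. The polytopes may overlap and may be arbitrarily flat, and no margin is assumed. For statistical query algorithms, an exponential dependence on $s$ is unavoidable.

*Keywords:* Theory of computation, learning by example, unions of polytopes, uniform distribution, log-concave measures

## 1. Introduction

We consider concepts $K=P_1\cup\dots\cup P_s\subseteq\mathbb R^d$, where each $P_i$ is an intersection of at most $m$ closed halfspaces. The learner can request positive examples from a distribution $D^+$ on $K$ and negative examples from a distribution $D^-$ on $\mathbb R^d\setminus K$. With probability at least $1-\delta$ it must produce an *$\varepsilon$-good* hypothesis, that is, a set $H$ with

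$$D^+(K\setminus H)\le\varepsilon\qquad\text{and}\qquad D^-(H\setminus K)\le\varepsilon .$$

The hypothesis is given by a membership test and need not be a union of polytopes. Drawing an example or a normal random number counts as one step. So does an arithmetic operation, square root or comparison of real numbers.

Kern [14] studied the case where $D^+$ is uniform on the target and $D^-$ is arbitrary. He showed that convex bodies are then learnable in every fixed dimension, however flat they are. His running time is exponential in $d$, and for general convex bodies exponentially many uniform points are in fact needed [18]; see also [13]. It is therefore natural to turn to concepts with short descriptions, such as the composite geometric concepts of Baum [3] and of Long and Warmuth [20]. Does uniformity of the positive examples alone make such concepts learnable in high dimension, even when they are not convex?

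In Section 2 we give an algorithm for unions of polytopes with running time

$$\exp\big((s+\log(dm/\varepsilon))^{O(1)}\big)\,\log^2(2/\delta).$$

This is quasi-polynomial for polylogarithmically many polytopes, polynomially many facets and inverse polynomial error. All that we use about $D^+$ is that it is bounded by a multiple of a sum of $s$ unknown log-concave measures.

The closest earlier results restrict either the target or the distribution of both kinds of examples. Parallelepipeds can be learned from uniform points [11]. Intersections and other functions of a constant number of halfspaces can be learned under log-concave distributions [23, 9]. Under the Gaussian distribution, the method of Klivans, O'Donnell and Servedio [17] learns our class in time $d^{O(s^2\log m/\varepsilon^4)}$, which is exponential in $1/\varepsilon$. For arbitrary distributions, time $\exp(d^{1/2+o(1)})$ is known for functions of a constant number of halfspaces [1], and for one polytope with polynomially many facets and inverse polynomial margin [22]. We know of no earlier quasi-polynomial bound for a union of two polytopes with polynomially many facets.

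The proof splits each facet normal into a part that the algorithm can guess and a remainder along which the examples look Gaussian. Unions cause two difficulties. First, the negative examples may lie in thin gaps between the polytopes, which the positive examples do not reveal. We handle this by a reflected walk with $O(s^2)$ steps. Second, no single affine map rounds all the polytopes, and we do not know which example belongs to which polytope. In place of Löwner's theorem, used in [14], we search for a large part of the sample that is round with respect to polynomials of low degree.

Several tools are borrowed. Random contractions of tensors appear in [2], and the polynomials $A_j$ below are combined with the Poincaré inequality in [19]. The search is a variant of the multifilter of [10]. Conditioning on directions already found is used in [6, 8], and duality for matching moments in [16].

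## 2. The main result

Let $d\ge2$ and $\varepsilon\le 1/2$. We assume throughout that

$$D^+\le M(\mu_1+\dots+\mu_s), \tag{1}$$

where $M\ge1$ and the $\mu_i$ are probability measures with log-concave densities. The learner knows $s$, $m$ and $M$.

Let $q$ be the least power of two with $q\ge C_0(s+\log(dmM/\varepsilon))^5$. The absolute constant $C_0$ is taken so large that all estimates below which hold for large $q$ are valid. Put

$$B=q^2,\qquad t=q^7,\qquad \eta=q^{-2}.$$

A quantity is *moderate* if it is at most $\exp(q^C)$ for an absolute constant $C$. For a tensor $T$ of order $j$, we write $\|T\|$ for the Euclidean norm of its entries and $T(e)$ for $\langle T,e^{\otimes j}\rangle$.

We begin with two lemmas on finding directions in which a tensor is large.

**Lemma 2.1.** *Let $T\ne0$ be a symmetric tensor of order $j$, and let $w=T(g_1,\dots,g_{j-1},\cdot)$ with independent standard normal vectors $g_k$. Suppose that $|e|\le1$ and $|T(e)|\ge\rho^j\|T\|$, where $\rho>0$. Then $|w\cdot e|>\rho^3|w|/4$ with probability at least $\exp(-7j/\rho^4)$.*

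**Proof.** The case $j=1$ is clear. Let $j\ge2$ and $\|T\|=1$. Then $\rho\le|e|$. Choose the first coordinate axis along $e$, and put $\Lambda=2/\rho^4$. For an index $I\in\{1,\dots,d\}^j$ let $N(I)$ be the number of its entries equal to 1. Then

$$Z:=\sum_I T_I^2\Lambda^{N(I)}\ge(\Lambda\rho^2)^j .$$

The indices with $N(I)\le j/2$ contribute at most $\Lambda^{j/2}\le Z/2$. By symmetry, the indices with last entry 1 therefore contribute at least $Z/4$.

Change the law of each $g_k$ by adding $\pm\sqrt{\Lambda-1}$ to its first coordinate, with independent random signs. Under the new law, $\mathbb E|w|^2\le Z$ and $\mathbb Ew_1^2\ge Z/(4\Lambda)$. Hence the event $E=\{w_1^2>|w|^2/(8\Lambda)\}$ carries at least half of $\mathbb Ew_1^2$.

The variable $w_1$ is multilinear of degree $j-1$ in independent normal variables and signs. Bonami's lemma [21, Section 9.1] gives $\mathbb Ew_1^4\le9^{j-1}(\mathbb Ew_1^2)^2$. By Cauchy–Schwarz, $E$ has probability at least $9^{-j}$ under the new law.

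The density of the new law with respect to the old one has second moment $\cosh(\Lambda-1)^{j-1}\le e^{j\Lambda}$. So $E$ has probability at least $81^{-j}e^{-j\Lambda}\ge\exp(-7j/\rho^4)$ under the old law. On $E$ we have $|w\cdot e|\ge\rho|w_1|>\rho^3|w|/4$. $\square$

**Lemma 2.2.** *Let $T$ be a symmetric tensor of order $j\ge3$ with $\|T(v,\cdot)\|\le b|v|$ for all $v$, and let $r=\lceil\log_2d\rceil$. There is an explicit symmetric tensor $T'$ of order $2r(j-2)$ such that $\|T'\|\le db^{2r}$ and $T'(e)\ge T(e)^{2r}$ whenever $|e|\le1$.*

**Proof.** Fixing $j-2$ indices $\beta$ of $T$ leaves a symmetric matrix $T_\beta$. The hypothesis says that $\sum_\beta T_\beta^2\preceq b^2I$. Since $\pm2T_\beta\otimes T_\beta\preceq T_\beta^2\otimes I+I\otimes T_\beta^2$, the matrix $\Phi=\sum_\beta T_\beta\otimes T_\beta$ has operator norm at most $b^2$.

Let $T'$ be the symmetrization of the tensor with entries $\operatorname{tr}(T_{\beta_1}\cdots T_{\beta_{2r}})$. Then $\|T'\|^2\le\operatorname{tr}\Phi^{2r}\le d^2b^{4r}$. Also, $T'(e)$ is the trace of the $2r$-th power of the matrix $T(e,\dots,e,\cdot,\cdot)$, whose operator norm is at least $|T(e)|$. $\square$

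The next lemma turns information on moments into bounds on probabilities.

**Lemma 2.3.** *Let $\Gamma$ be a positive semidefinite $s\times s$ matrix with unit diagonal. Let $g=1+g_1+\dots+g_t$, where $g_j$ is a homogeneous polynomial of degree $j$ whose coefficients have absolute sum at most $q^{-17j}$. Let $F_j$ be the homogeneous parts of $F(\xi)=e^{\xi\cdot\Gamma\xi/2}g(\xi)$. Suppose that a random vector $Y\in\mathbb R^s$ satisfies*

$$|\mathbb E(\xi\cdot Y)^j/j!-F_j(\xi)|\le e^{-t}\qquad(j\le t,\ |\xi|\le q^3).$$

*Let $Z$ be an independent standard normal vector and let $\gamma=N(0,\Gamma+\eta^2I)$. Then every Borel set $E$ satisfies*

$$\tfrac12\gamma(E)-e^{-q}\le\Pr(Y+\eta Z\in E)\le2\gamma(E)+e^{-q}.$$

**Proof.** Let $|\xi|\le q^3$. For complex $\zeta$ with $|\zeta|=3$ we have $|F(\zeta\xi)|\le e^{t/20}$. Cauchy's estimate gives $\sum_{j\ge t}|F_j(\xi)|\le e^{-t}$. Taylor's formula, with remainder at most $\mathbb E(\xi\cdot Y)^t/t!$, then yields

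$$|\mathbb Ee^{\mathrm i\xi\cdot Y}-F(\mathrm i\xi)|\le(t+3)e^{-t}.$$

For arbitrary real $\xi$, the inequality $x^j\le j!\,e^x$ gives $|F(\mathrm i\xi)|\le2e^{\eta|\xi|}$.

Write $\gamma$ also for the normal density. Let $f$ be the density of $Y+\eta Z$ and put $f_0=g(-\nabla)\gamma$. Their Fourier transforms are $\mathbb Ee^{\mathrm i\xi\cdot Y}$ and $F(\mathrm i\xi)$, each multiplied by $e^{-\eta^2|\xi|^2/2}$. Splitting the inversion integral at $|\xi|=q^3=q/\eta$, we obtain $\sup|f-f_0|\le e^{-q^2/5}$.

Put $A=(\Gamma+\eta^2I)^{-1}$ and $r^2=y\cdot Ay$. With $W\sim N(0,A)$ we have

$$\partial^\alpha\gamma(y)=\gamma(y)\,\mathbb E(-Ay+\mathrm iW)^\alpha .$$

For $|\alpha|=j\le t$ the expectation has modulus at most $((r+\sqrt t)/\eta)^j\le(t^{3/2}/\eta)^je^{1+r/\sqrt t}$. Summing over the terms of $g$ gives

$$|f_0/\gamma-1|\le q^{-4}e^{r/\sqrt t}.$$

On the ellipsoid $\{r\le q\}$ we thus have $\gamma/2\le f_0\le2\gamma$. Its volume is at most $(4q)^s$, so the integral of $|f-f_0|$ over it is at most $e^{-q^2/6}$. Outside the ellipsoid, the integral of $\gamma+|f_0|$ is at most $e^{-q^2/6}$. Since $\int f=\int f_0=1$, the integral of $f$ outside is at most $2e^{-q^2/6}$. The claim follows. $\square$

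Now let $X\subseteq\mathbb R^d$ be a finite set with nonsingular covariance, and let $\nu$ be the uniform distribution on $X$. We always use affine coordinates in which $\nu$ has mean 0 and covariance $I$. Define symmetric tensors $\kappa_j$ and $A_j(x)$ by

$$\log\mathbb E_\nu e^{\xi\cdot x}=\sum_{j\ge2}\kappa_j(\xi),\qquad \frac{e^{\xi\cdot x}}{\mathbb E_\nu e^{\xi\cdot x}}=\sum_{j\ge0}\langle A_j(x),\xi^{\otimes j}\rangle .$$

The entries of $A_j$ are polynomials of degree $j$, with mean zero under $\nu$ if $j\ge1$. Differentiating in $x$ and in $\xi$ gives, for symmetric $u$ and $j\ge1$,

$$\partial_v\langle u,A_j\rangle=\langle u(v,\cdot),A_{j-1}\rangle,\qquad (j+1)\kappa_{j+1}(v,\cdot)=\mathbb E_\nu[(v\cdot x)A_j]. \tag{2}$$

**Definition.** The set $X$ is *well rounded up to degree $k$* if $\mathbb E_\nu\langle u,A_j\rangle^2\le B^{2j}\|u\|^2$ for all $j\le k$ and all $u$. It is *well rounded* if this holds with $k=2t$. An *obstruction* for $X$ is one of the following.

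* (O1) A polynomial $f=\langle u,A_j\rangle$ with $\|f\|_{L^q(\nu)}>B^j$, where $u$ is symmetric, $\|u\|=1$, $1\le j\le2t$, and $X$ is well rounded up to degree $j-1$.
* (O2) An affine function $f$ with $|\nabla f|=1$ and $\nu(|f|\le e^{-8q})>e^{-q}$, where $X$ is well rounded.

If $X$ is well rounded, then for $2\le j\le2t$ and $|v|\le1$,

$$\|\kappa_j(v,\cdot)\|\le B^j/j,\qquad|\mathbb E_\nu(v\cdot x)^j|\le j!\,B^j. \tag{3}$$

The first bound follows from (2) by Cauchy–Schwarz. The second follows by comparing coefficients with $\exp(\sum_j(Bz)^j/j)=1/(1-Bz)$.

A *patch of size $N$* is a set $\{\varphi>0\}$, where $\varphi$ is a sum of at most $N$ terms. Each term is a polynomial of degree at most $t$ times the indicator of an intersection of at most $2s$ open or closed halfspaces.

Our first result makes no assumption on the origin of the examples.

**Proposition 2.4.** *There are a moderate $N_0$, depending only on $q$, and a randomized algorithm with the following property. Given a finite set $X\subseteq K$ with nonsingular covariance and a finite set $X^-\subseteq\mathbb R^d\setminus K$, it returns either an obstruction for $X$, or a patch $H$ of size $N_0$ with*

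$$H\cap X^-=\emptyset,\qquad\nu(H)\ge1/N_0 .$$

*Its expected running time is a moderate multiple of a polynomial in $|X|+|X^-|$.*

**Proof.** We check well-roundedness degree by degree, by testing quadratic forms for semidefiniteness. The first failure gives an obstruction (O1). So assume that $X$ is well rounded.

*Step 1: guessing the normals.* Put $L=8q^3$ and $\sigma=2^{-13q}$. A *grid interval* is an interval $(y,y']$ whose endpoints are infinite or are multiples of $\eta\sigma$ in $[-L,L]$.

We build a tree whose nodes are tuples $(v_1,\dots,v_s)$ of vectors. A *box* of a node is a set

$$S=\{x: v_i\cdot x\in J_i\text{ for all }i\}$$

with grid intervals $J_i$. It is *heavy* if $\nu(S)\ge e^{-q}$. The *test tensors* of the node are $\kappa_3,\dots,\kappa_t$ and the tensors $\mathbb E_\nu[A_j\mid S]$, for $1\le j\le t$ and heavy $S$.

At each node we check two conditions:

* (i) $\|\mathbb E_\nu[A_j\mid S]\|\le3B^j$ for all heavy $S$ and $1\le j\le t$;
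* (ii) $\nu(v_i\cdot x\in J)\le e^{-q}$ whenever $|v_i|\ge1/2$ and $J$ is a grid interval of length at most $3L\sigma$.

If (i) fails, we take for $u$ the normalized conditional mean. This gives (O1), because $\nu(S)^{1/q}\ge1/e$. A failure of (ii) gives (O2). In both cases we stop.

The root is $(0,\dots,0)$ and the depth is $q^{400}$. A node has two kinds of children. Those of the first kind reset a subset of the $v_i$ to zero. For the second kind, take any nonzero test tensor, replacing $\kappa_j$ by the tensor $\kappa_j'$ of Lemma 2.2. Draw $\lceil\exp(q^{300})\rceil$ vectors $w$ from it as in Lemma 2.1. For each nonzero $w$, each $i$, each sign and each integer $0\le k\le q^2$, form a child by adding $\pm2^{-k}w/|w|$ to $v_i$. The tree has moderate size.

For the analysis, a *selection* $\ell$ consists of one defining inequality $\ell_i(x)=a_i\cdot x-b_i\le0$ of each $P_i$, normalized so that $|a_i|=1$. Given a node, put

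$$e_i=a_i-v_i,\qquad\sigma_i=\max(|e_i|,\sigma).$$

We only consider nodes with $|e_i|\le1$ for all $i$. Call $i$ *active* if $|e_i|>\sigma$. The node is *settled* for $\ell$ if $|T(e)|\le q^{-18j}$ for every test tensor $T$, where $j$ is its order, and every $e$ in the convex hull of the vectors $\pm e_i/\sigma_i$ with $i$ active.

Suppose that a node passes the checks and is not settled. By (i), or by (3) and Lemma 2.2, one of the tensors used for drawing satisfies the hypothesis of Lemma 2.1 with $\rho=q^{-61}$. Its order is at most $q^8$. So each draw has probability at least $\exp(-q^{253})$ of giving

$$|w\cdot e_i|>\rho^3|w||e_i|/4\quad\text{for some active }i.$$

In that case, a step of the right sign with length between $\rho^3|e_i|/8$ and $\rho^3|e_i|/4$ multiplies $|e_i|^2$ by at most $1-\rho^6/32$.

Take a union bound over the nodes and the at most $m^s$ selections. With probability at least $1/2$, we either find an obstruction, or such an improving child exists in every case. Assume the latter. An index becomes inactive after $O(q\rho^{-6})$ improvements. Hence, *from any node under consideration, we reach a settled node within $q^{368}$ steps without increasing any $\sigma_i$.*

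*Step 2: a normal model.* Let $\Phi_1,\dots,\Phi_N$ be the functions $1_S(x)x^\alpha$, where $S$ is a box of some node and $|\alpha|\le t$. Let $\theta\le e^{-2q}$ be the reciprocal of a moderate number, to be fixed shortly. We will show that no nonnegative measure $\nu^-$ on $X^-$ satisfies

$$\sum_k\Big|\int\Phi_k\,d\nu-\int\Phi_k\,d\nu^-\Big|\le\theta. \tag{4}$$

Suppose that $\nu^-$ does. By (3), we can fix $\theta$, depending only on $q$, so that (4) has the following consequence. On every heavy box, each polynomial of degree at most $t$ with coefficients bounded by $\exp(q^8)$ has conditional means under $\nu$ and $\nu^-$ that differ by at most $e^{-t}$. Note that $\mathbb R^d$ is a heavy box.

Fix a selection and a node settled for it. For active $i$ let $Y_i=e_i\cdot x/\sigma_i$. For the other $i$ let $Y_i$ be a new independent standard normal variable. The covariance $\Gamma$ of $Y$ under $\nu$ has unit diagonal. For a heavy box $S$, and with $e=\sum_{i\text{ active}}\xi_ie_i/\sigma_i$,

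$$\mathbb E_\nu[\exp(\xi\cdot Y)\mid S]=\exp(\xi\cdot\Gamma\xi/2)\cdot\exp\Big(\sum_{j\ge3}\kappa_j(e)\Big)\cdot\sum_{j\ge0}\mathbb E_\nu[A_j\mid S](e).$$

By polarization, a test tensor $T$ of order $j$ gives a polynomial $T(e)$ in $\xi$ with absolute coefficient sum at most $s^j(j^j/j!)q^{-18j}\le(3sq^{-18})^j$. For $1\le j\le t$, the part of degree $j$ in the product of the last two factors therefore has absolute coefficient sum at most $(18sq^{-18})^j\le q^{-17j}$. Thus Lemma 2.3 applies to $Y$ under $\nu(\cdot\mid S)$. By the choice of $\theta$, it also applies under $\nu^-(\cdot\mid S)$.

Let $\chi_i(y)$ be $(y-b_i)/\sigma_i$, truncated to $[-L,L]$. Partition $(-L,L]$ into at most $2L/\eta+1$ grid intervals, on each of which $\chi_i$ varies by at most $2\eta$. Add the two unbounded intervals. Let $V_i(x)$ be a fixed value of $\chi_i$ on the interval containing $v_i\cdot x$. This partitions $\mathbb R^d$ into at most $e^{q/4}$ boxes, on each of which $V$ is constant.

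Let $G\sim N(0,\Gamma+\eta^2I)$ be independent of $x\sim\nu$. For $z\in\mathbb R^s$ and $\omega\in\{\nu,\nu^-\}$ define

$$\omega[z]=\omega(\ell_i>z_i\sigma_i\text{ for all }i),\qquad \pi[z]=\Pr(V_i+G_i>z_i\text{ for all }i).$$

Put $\lambda=2/q$. A scalar added to a vector is added to each coordinate. We claim that, if all $|z_i|\le L/8$, then

$$\omega[z+\lambda]\le3\pi[z]+e^{-q/3},\qquad\pi[z+\lambda]\le3\omega[z]+e^{-q/3}. \tag{5}$$

To see this, let $U=V+Y+\eta Z$, with $Z$ an independent standard normal vector. Apply Lemma 2.3 on each heavy box of the partition. The other boxes have total mass at most $2e^{-3q/4}$ under either measure. So the law of $U$ under $\omega$ and the law of $V+G$ bound each other up to a factor 3 and an additive term $e^{-q/2}$.

It remains to compare $U_i$ with $\ell_i/\sigma_i$. Discard the outcomes in which one of the following occurs:

* $|v_i\cdot x|\ge L$ or $|e_i\cdot x|>L\sigma_i/2$ for some $i$;
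* $|v_i\cdot x-b_i|\le L\sigma$ for some inactive $i$;
* one of the auxiliary normal variables exceeds $q$ in absolute value.

Their total mass is at most $e^{-q/2}$. For the first kind this follows from the $q$-th moment bound in (3), and for the second from (ii). Both bounds pass to $\nu^-$ by (4).

On the remaining outcomes, $U_i$ and $\ell_i/\sigma_i$ differ by at most $2\eta+\eta q\le\lambda$, or both exceed $L/4$, or both are below $-L/4$. This proves (5).

*Step 3: the reflected walk.* We maintain a selection, a node settled for it, and a vector $z\ge0$ such that $p=\nu^-[z]\ge e^{-q/10}$.

Every point of $X^-$ violates an inequality of each $P_i$. So we can start with $z=0$ and a selection with $p\ge m^{-s}/2$, and descend from the root to a settled node.

If all $z_i\ge2\lambda$, then (5) gives $\pi[z-\lambda]\ge p/4$ and $\nu[z-2\lambda]\ge p/16>0$. Some point of $X$ then violates an inequality of every $P_i$, contrary to $X\subseteq K$. Hence there is always an index $i$ with $z_i<2\lambda$.

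Put $h=1/(4s)$ and $R=16s^2$. Let $y$ be $h$ times the $i$-th column of $\Gamma+\eta^2I$, and let

$$z^\pm=z\pm y-2\lambda .$$

The laws of $G$ and $G\pm y$ have a likelihood ratio whose $L^{R+1}$ norm is $\exp(Rh^2(1+\eta^2)/2)\le e$. By Hölder's inequality and (5), both signs satisfy

$$\nu^-[z^\pm]\ge\tfrac14e^{-2}(p/4)^{1+1/R}. \tag{6}$$

We choose the sign by means of the potential

$$\Psi(z)=\sum_k\exp(-\max(z_k,0)).$$

Average over the two signs. A term with $k\ne i$ increases by at most $e^{2\lambda}\cosh h-1\le h^2$. The $i$-th term was at least $1-2\lambda$, and its new average is at most $(1+e^{-h+2\lambda})/2$. It therefore changes by at most $-h/2+h^2$. So for one of the signs, $\Psi$ decreases by at least $h/2-sh^2=1/(16s)$. Replace $z$ by the corresponding $z^\pm$.

For each $k$ with $z_k<0$, set $z_k=0$ and choose a new inequality of $P_k$. By the pigeonhole principle, these choices can be made so that $\nu^-[z]$ drops by a factor of at most $m^s$. Reset the corresponding $v_k$ to zero and descend to a node settled for the new selection. The descent cannot decrease $\nu^-[z]$, because $z\ge0$ and no $\sigma_k$ increases. None of this changes $\Psi$.

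By (6), the new mass $p'$ satisfies

$$\log(1/p')\le(1+1/R)\log(1/p)+s\log m+7 .$$

During the first $R$ rounds we thus have $\log(1/p)\le e(R+1)(s\log m+7)\le q/10$. The coordinates of $z$ stay at most $8s$, and we remain within the depth of the tree. So $R$ rounds can be carried out. But $\Psi$ starts at $s$, stays positive, and loses at least $1/(16s)$ in each round. This contradiction shows that (4) is impossible.

*Step 4: finding the patch.* For $c\in[-1,1]^N$ put $\varphi_c=\sum_k c_k\Phi_k$. Since (4) is impossible, linear programming duality gives a $c$ with $\varphi_c\le0$ on $X^-$ and $\mathbb E_\nu\varphi_c\ge\theta$.

To find such a function in a number of steps independent of the size of the coordinates, put

$$W(x)=(1+|x|^2)^{t/2},\qquad\Delta(c)=\max\Big(0,\max_{x\in X^-}\varphi_c(x)/W(x)\Big).$$

The function $c\mapsto\mathbb E_\nu[\varphi_c-\Delta(c)W]$ is concave, and its maximum is at least $\theta$. Its Lipschitz constant is moderate, by (3) and $|\Phi_k|\le W$. The projected subgradient method therefore reaches the value $\theta/2$ in a moderate number of iterations.

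For the resulting $c$, the function $\varphi=\varphi_c-\Delta(c)W$ is nonpositive on $X^-$ and satisfies $|\varphi|\le2NW$. By Cauchy–Schwarz,

$$\nu(\varphi>0)\ge\frac{\theta^2}{16N^2\,\mathbb E_\nu W^2},$$

which is at least the reciprocal of a moderate number. We return $\{\varphi>0\}$. If the value $\theta/2$ is not reached, we build a new tree. This happens with probability at most $1/2$. $\square$

It remains to remove the obstructions. Here we use (1) and two known inequalities.

**Theorem 2.5** [15, 5]. *Let $\mu$ be a probability measure on $\mathbb R^d$ with a log-concave density. There is an absolute constant $C$ such that:*

(a) *Every locally Lipschitz $f\in L^2(\mu)$ satisfies $\operatorname{Var}_\mu f\le\psi^2\,\mathbb E_\mu|\nabla f|^2$, where $\psi^2=C\log d\cdot\|\operatorname{Cov}\mu\|_{\rm op}$.*

(b) *Every nonzero polynomial $g$ of degree at most $k$, where $k\ge1$, satisfies $\mu(|g|\le\alpha\|g\|_{L^4(\mu)})\le Ck\alpha^{1/k}$ for all $\alpha>0$.* $\square$

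Let $f$ be a polynomial with mean zero, and let $r\ge4$. Applying (a) to $|f|^{r/2}$ and using Hölder's inequality gives $\|f\|_r^2\le\|f\|_{r/2}^2+(\psi r/2)^2\|\nabla f\|_r^2$. Hence, for every polynomial $f$ and every power of two $r\ge2$,

$$\|f-\mathbb E_\mu f\|_{L^r(\mu)}\le\psi r\,\|\nabla f\|_{L^r(\mu)}. \tag{7}$$

Applying (b) with $Ck\alpha^{1/k}=\mu(Q)/2$ gives, for every set $Q$ of positive measure,

$$\|g\|_{L^4(\mu)}^2\le(C'k/\mu(Q))^{2k+1}\int_Qg^2\,d\mu . \tag{8}$$

We also use the standard fact that a log-concave density on the line with standard deviation $\tau$ is bounded by $1/\tau$.

A *slab* is the closed region between two parallel hyperplanes. We write $\mathbb E_I$ and $\Pr_I$ for averages over a finite set $I$.

**Lemma 2.6.** *If $n$ exceeds a suitable moderate number, then with probability at least $0.9$ a sample $X^+$ of $n$ positive examples has the following property. For every $X_0\subseteq X^+$ with $|X_0|\ge\varepsilon n/2$, there are a set $I\subseteq X_0$ with $|I|\ge|X_0|/(2s)$ and a probability measure $\mu$ with log-concave density such that:*

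(a) *$\mathbb E_Ig^2\le e^q\,\mathbb E_\mu g^2$ for all polynomials $g$ of degree at most $2tq$;*

(b) *$\Pr_I(\Sigma)\le e^q(\mu(\Sigma)+e^{-4q})$ for all slabs $\Sigma$;*

(c) *$\Pr_I(\Sigma)\le1-1/(2q)$ for all slabs $\Sigma$ with $\mu(\Sigma)\le1/4$.*

**Proof.** Write $D^+=\sum_i D_i$ with $D_i\le M\mu_i$. We may think of each example as carrying a hidden label $i$. Let $X_i^+$ be the set of examples with label $i$.

Put $k=2tq$ and $\zeta=(C'ke^q)^{-2k-1}$, where we take $C'\ge1$. We claim that with probability at least $0.9$,

$$\frac1n\sum_{x\in X_i^+\cap Q}g(x)^2\le M\int_Qg^2\,d\mu_i+\zeta\int g^2\,d\mu_i \tag{9}$$

for all $i$, all $g$ of degree at most $k$, and all intersections $Q$ of at most $q$ slabs.

Indeed, these sets $Q$ have moderate VC-dimension $D$. Let $F$ be the product of the indicator of label $i$ and two members of an $L^2(\mu_i)$-orthonormal basis of the polynomials of degree at most $k$. By (8), $\mathbb EF^2$ is moderate. By symmetrization and Sauer's lemma, the largest deviation over $Q$ of the sample mean of $F1_Q$ from its expectation has mean $O(\sqrt{\mathbb EF^2\,D\log n/n})$. Summing over the moderately many $F$ and applying Markov's inequality proves (9).

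Given $X_0$, choose $i$ such that $I_0=X_0\cap X_i^+$ has at least $|X_0|/s$ points. Start with $Q=\mathbb R^d$. As long as some slab $\Sigma$ has $\mu_i(\Sigma\mid Q)\le1/4$ and contains more than a fraction $1-1/(2q)$ of $I_0\cap Q$, replace $Q$ by $Q\cap\Sigma$.

After $r\le q$ replacements, $|I_0\cap Q|\ge|I_0|/2\ge\varepsilon n/(4s)$. Then (9) with $g=1$ gives $\mu_i(Q)\ge e^{-q}$. On the other hand $\mu_i(Q)\le4^{-r}$. So the process stops with $r<q$.

Take $I=I_0\cap Q$ and $\mu=\mu_i(\cdot\mid Q)$. Property (c) is the stopping condition. Property (a) follows from (9) and (8), and (b) follows from (9) for $Q\cap\Sigma$ and $g=1$. $\square$

**Proposition 2.7.** *Let $n$ be moderate, let $X^+\subseteq K$ have the property in Lemma 2.6, and let $X^-$ consist of at most $n$ points outside $K$. Given $X_0\subseteq X^+$ with $|X_0|\ge\varepsilon n/2$, we can find in moderate expected time a patch of size $N_0$ that avoids $X^-$ and contains at least $|X_0|/(4sN_0)$ points of $X_0$.*

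**Proof.** We search through subsets $X$ of $X_0$, starting with $X_0$. A set is discarded if $|X|<|X_0|/(4s)$ or its covariance is singular. Otherwise we apply Proposition 2.4. If this returns a patch, we are done. If it returns an obstruction $f$, we continue with the following subsets.

In case (O1), put $b=B^j$ and let $a$ be a median of $f$ under $\nu$. Since $\mathbb E_\nu f=0$, we have $\|f-a\|_{L^q(\nu)}>b/2$. There is a number $y\ge b/8$ with

$$\nu(|f-a|\ge y)>(b/(8y))^{2q}, \tag{10}$$

for otherwise integration would give $\mathbb E_\nu|f-a|^q\le2(b/8)^q$. Such a $y$ can be found among the values of $|f-a|$ on $X$. We continue with

$$X\cap\{|f-a|<y\},\qquad X\cap\{f>a\},\qquad X\cap\{f<a\}.$$

In case (O2) we continue with

$$X\cap\{|f|>e^{-8q}\},\qquad X\cap\{|f|\le1/2\}.$$

Here $\|f\|_2\ge1$, and $\|f\|_4\le4B\|f\|_2$ by (3). The Paley–Zygmund inequality gives $\nu(|f|>1/2)\ge q^{-9}$.

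Each subset in these two lists is proper. Except for the first in each list, it omits at least a fraction $q^{-9}$ of $X$. So a branch of the search has length at most $n$, and departs from the first choice at most $q^{10}$ times. The search therefore visits at most $(n+1)(2n+1)^{q^{10}}$ sets, a moderate number.

We must show that some branch produces a patch. Take $I$ and $\mu$ from Lemma 2.6. Call $X$ *faithful* if

$$|I\setminus X|\le e^{-q}|X_0\setminus X| .$$

The set $X_0$ is faithful. It suffices to prove that a faithful set is not discarded and that, if it has an obstruction, one of its listed subsets is faithful.

Let $X$ be faithful. Then $|I\setminus X|\le|I|/(4q)$, and so

$$|X|\ge|I\cap X|\ge|I|/2\ge|X_0|/(4s).$$

Consider a nonzero linear function with standard deviation $\tau$ under $\mu$. The slab on which it is within $\tau/8$ of its mean over $X$ has $\mu$-measure at most $1/4$. By Lemma 2.6(c), at least $|I|/(4q)$ points of $X$ lie outside this slab. Hence

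$$\operatorname{Cov}\mu\preceq512\,qs\operatorname{Cov}\nu .$$

In particular, $X$ is not discarded. In the coordinates belonging to $X$, inequality (7) holds with $\psi^2=O(qs\log d)$.

Next, suppose that $X$ is well rounded up to degree $j-1$, where $1\le j\le2t$. We claim that every $f=\langle u,A_j\rangle$ with $u$ symmetric and $\|u\|=1$ satisfies

$$\|f-\mathbb E_\mu f\|_{L^{2q}(I)}\le B^j/100. \tag{11}$$

Let $N_j'$ be the supremum of $\|f\|_{L^{2q}(\mu)}$ over these $f$, so that $N_0'=1$. Assume inductively that $N'_{j-1}\le3\sqrt sB^{j-1}$. By (2) and Minkowski's inequality, $\|\nabla f\|_{L^{2q}(\mu)}\le N'_{j-1}$. Thus (7) gives

$$\|f-\mathbb E_\mu f\|_{L^{2q}(\mu)}\le6\psi q\sqrt s\,B^{j-1}\le B^j/200 .$$

Lemma 2.6(a), applied to $(f-\mathbb E_\mu f)^q$, now gives (11). If $X$ is well rounded up to degree $j$ as well, taking $L^2$ norms over $I\cap X$ yields $|\mathbb E_\mu f|\le2\sqrt sB^j+B^j/50$. Hence $N_j'\le3\sqrt sB^j$, and the induction continues.

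Finally, we find a listed subset for which at most a fraction $e^{-q}$ of the removed points belong to $I$. Such a subset is faithful. Recall that $|I|\le2|X|$.

Consider (O1). If $|\mathbb E_\mu f-a|\le b/16$, then by (11) the first subset removes at most $(b/(50y))^{2q}|I|$ points of $I$. By (10), this is at most a fraction $2(0.16)^{2q}$ of the removed points. Otherwise we keep the side of the median that contains $\mathbb E_\mu f$. This removes at least $|X|/2$ points, of which at most $(0.16)^{2q}|I|$ lie in $I$.

Consider (O2), and let $\Sigma=\{|f|\le e^{-8q}\}$. If $\mu(\Sigma)\le e^{-4q}$, the first subset removes more than $e^{-q}|X|$ points. By Lemma 2.6(b), at most $2e^{-3q}|I|$ of them lie in $I$.

If $\mu(\Sigma)>e^{-4q}$, the standard deviation of $f$ under $\mu$ is at most $2e^{-4q}$. Chebyshev's inequality then gives $|\mathbb E_\mu f|\le3e^{-2q}$. So $\mathbb E_\mu f^2\le10e^{-4q}$, and Lemma 2.6(a) gives $\Pr_I(|f|>1/2)\le40e^{-3q}$. The second subset removes at least $q^{-9}|X|$ points, and is therefore faithful. $\square$

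We can now prove the main theorem.

**Theorem 2.8.** *Let $K\subseteq\mathbb R^d$ be a union of $s$ polyhedra, each defined by at most $m$ inequalities. Let $D^+$ satisfy (1), and let $D^-$ be any distribution on $\mathbb R^d\setminus K$. An $\varepsilon$-good hypothesis can be found with probability at least $1-\delta$ in time*

$$\exp\big((s+\log(dmM/\varepsilon))^{O(1)}\big)\,\log^2(2/\delta).$$

**Proof.** Draw $n$ positive and $n$ negative examples. As long as at least $\varepsilon n/2$ positive examples are uncovered, apply Proposition 2.7 to them. Let $H$ be the union of the patches found. There are at most $4sN_0\log(2/\varepsilon)+1$ of them. The set $H$ contains no negative example and misses at most a fraction $\varepsilon/2$ of the positive examples.

A class whose membership test uses $k$ real parameters and $T$ arithmetic operations and comparisons has VC-dimension $O(kT)$ [12]. Since $N_0$ does not depend on $n$, our hypotheses lie in a class of moderate VC-dimension that does not depend on $n$. For a sufficiently large moderate $n$, with probability at least $0.9$ both empirical errors are within $\varepsilon/2$ of the true errors throughout this class.

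Combine this with Lemma 2.6, and stop the algorithm after ten times the bound on its expected running time. It then succeeds with probability at least $0.7$ in moderate time. To obtain confidence $1-\delta$, run it $O(\log(2/\delta))$ times with $\varepsilon/2$ in place of $\varepsilon$, and select a hypothesis by testing on fresh examples. $\square$

**Corollary 2.9.** *Unions of $s$ polytopes with at most $m$ facets each are learnable in time $\exp((s+\log(dm/\varepsilon))^{O(1)})\log^2(2/\delta)$ in each of the following settings:*

(a) *$D^+$ is uniform on the target, which has positive volume, and $D^-$ is arbitrary;*

(b) *labeled examples are drawn from an unknown distribution $D$ with log-concave density, and the error is $D(H\triangle K)$.*

**Proof.** In (a), condition (1) holds with $M=1$ for the uniform distributions on those $P_i$ that have positive volume. In (b), estimate $D(K)$ to within $\varepsilon/4$. If the estimate is within $\varepsilon/2$ of 0 or 1, a constant hypothesis suffices. Otherwise both kinds of examples are available by rejection, and $D^+\le(4/\varepsilon)D$. $\square$

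## 3. Remarks

The exponent in Theorem 2.8 is very large, and we have not tried to reduce it. There is evidence, however, that the exponential dependence on $s$ cannot be removed.

A *statistical query* of tolerance $\tau$ names a function with values in $[-1,1]$ and receives its mean under $D^+$ or $D^-$ to within $\tau$. The following is an instance of the orthogonality argument of [4].

**Theorem 3.1.** *Let $s\le d$. Consider unions of $s$ polytopes in $[0,1]^d$ with at most $2d+2$ facets each, with $D^+$ uniform on $K$ and $D^-$ uniform on $[0,1]^d\setminus K$. An algorithm that finds a $1/4$-good hypothesis with probability $1/2$, using only $Q$ statistical queries of tolerance $\tau$, satisfies*

$$Q/\tau^2+4\ge\tfrac12\binom ds .$$

**Proof.** For an $s$-element set $S$ of coordinates, let $K_S$ be the union of the polytopes

$$\Big\{x\in[0,1]^d:\ k\le\sum_{i\in S}x_i\le k+\tfrac12\Big\},\qquad k=0,\dots,s-1 .$$

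Let $f_S$ be $1$ on $K_S$ and $-1$ elsewhere in the cube. Its integral over any one coordinate in $S$ is zero. So the $f_S$ are orthonormal, and $D^\pm$ have densities $1\pm f_S$.

Fix the random choices of the algorithm, and answer each query by its mean over the cube. By Bessel's inequality, each answer is invalid for at most $\tau^{-2}$ sets $S$. The $\pm1$-valued indicator of a hypothesis that is $1/4$-good for $K_S$ has inner product at least $1/2$ with $f_S$. This can hold for at most four sets $S$. Averaging over $S$ and the random choices gives the claim. $\square$

This bound applies only to statistical query algorithms, whereas our algorithm inspects individual examples.

Unlike the convex hull algorithm of [14], ours also makes essential use of the negative examples. For unions of subcubes of the Boolean cube, uniform positive examples alone suffice in quasi-polynomial time [7]. We do not know whether uniform positive examples from a union $K$ of two or more polytopes suffice to find, in quasi-polynomial time, a set $H$ with $\operatorname{vol}(H\triangle K)\le\varepsilon\operatorname{vol}(K)$.
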